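# A Law of the Iterated Logarithm for Multi-Tier Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-tier federated learning, noise injected low in the network travels upward and also protects the messages of higher tiers. We ask how far this reuse extends when trust is graded, so that every link has its own differential privacy (DP) budget. We show that depth has an unavoidable cost, and that this cost is logarithmic. Suppose that $n$ devices sum their bits over a binary tree, and that each link serving $k$ devices must be $(\epsilon/\sqrt k,\delta)$-DP with $\delta\le 1/n$. Any one tier can be protected with mean squared error $2n/\epsilon^2$. For all tiers together, we prove that the optimal root mean squared error is
$$(1+o(1))\,\frac{\sqrt{2n\ln\ln n}}{\epsilon}.$$
The lower bound covers all interactive protocols. A single upward pass attains it with $\delta=0$, whereas the usual Gaussian and Laplace designs have error of order $\sqrt{n\ln n}/\epsilon$. We also show that the worst-case price of depth $L$ is $2\ln L+2\ln\ln L+O(1)$. Finally, for every tree and arbitrary link budgets of at most one, a linear-time recursion gives the optimal pure-DP error up to absolute constants.

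**Index Terms:** Differential privacy, hierarchical networks, federated aggregation, lower bounds.

## I. Introduction

Large federated systems collect data through a hierarchy. Devices report to edge servers, these report to fog nodes, and a cloud server forms the final aggregate. Every hop exposes a partial sum to another operator. Differential privacy (DP) [3] limits what that operator learns, at the cost of noise in the aggregate.

Lin, Chen, Han and Brinton [1] study this trade-off for networks of arbitrary depth. Their method, M²FDP, labels each server secure or insecure. Noise is injected where an update first reaches an insecure server. Servers further up add nothing, because the noise they inherit already protects their messages.

Trust is often a matter of degree. A user may tolerate more leakage to a home gateway than to a regional operator, and still less to the public. Inherited noise seems to supply such graded guarantees for free: if $k$ devices each add Gaussian noise for $(\epsilon,\delta)$-DP, their sum is $(\epsilon/\sqrt k,\delta)$-DP [2]. Two obstacles arise when one tries to make this optimal.

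- *Inherited noise has the wrong tails.* Pure DP needs exponential tails on the scale of the budget, but aggregation makes noise nearly Gaussian. Protection by Gaussian noise alone costs a factor of order $\ln(1/\delta)$.
- *Fresh noise accumulates.* Laplace noise restores the tails at one tier, but becomes nearly Gaussian a few tiers higher. Injecting it at every tier costs a factor proportional to the depth.

This leads to two questions.

1. *Can all tiers be protected for the price of the most demanding one? If not, what does depth cost?*
2. *Given a network and its budgets, how much noise should each node inject, and of what kind?*

### A. Related Work

Hierarchical DP was introduced in [2] and extended to many tiers in [1]. Both use Gaussian noise. Amplification by shuffling [7] also strengthens a local guarantee at a higher tier, again with a $\ln(1/\delta)$ loss in variance. For the binary tree in the abstract with $\delta=1/n$, Gaussian noise gives mean squared error of order $n\ln n/\epsilon^2$. So does Laplace noise at every tier.

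The best applicable lower bound we know is $\Omega(n)$ for constant $\epsilon$. It comes from the local model [8], [9] and uses only the bottom tier. Ghazi et al. [10] extend such bounds to trust graphs, where trust is binary and there is one budget. We know of no earlier lower bound in which the budgets of different tiers reinforce each other.

A single curator can release a query at several privacy levels without loss [4]–[6]. In our model this is a tree with one leaf, and our results show that losslessness fails under branching. Private counting on trees [11] is a different problem, in which one curator publishes all subtree sums under a joint budget.

We borrow several ideas. Rare, widely spread noise has been used to obtain pure DP in [12], [13], and mixtures of shifted Gaussians have been used for approximate DP in [14]. Conditional independence given a transcript is standard in multi-party DP lower bounds [9], [15]. Our decomposition of the error along the tree is akin to the distortion accumulation of [16]. We also use an exponential supermartingale of Bercu and Touati [17].

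### B. Outline and Summary of Contributions

- We formalize multi-tier DP with one budget per link (Sec. II). We give a pure-DP protocol in which all tiers share the same Gaussian noise and each server only rarely adds a large jump (Sec. III).
- We determine the cost of depth with its exact leading constant, against all interactive protocols (Theorem 1). On the binary tree this closes the gap between $n$ and $n\ln n$. In the worst case over trees we also obtain the second-order term (Corollary 1).
- We characterize the optimal pure-DP error of every network up to absolute constants (Theorem 2). A linear-time noise allocation attains it (Sec. V).

## II. Preliminaries and System Model

### A. Differential Privacy (DP)

Two inputs are *adjacent* if they differ at one device, and by at most $1$.

**Definition 1** ([3]). A random output $T$ is $(\epsilon,\delta)$-DP if $\Pr_x[T\in A]\le e^\epsilon\Pr_{x'}[T\in A]+\delta$ for all adjacent $x,x'$ and all events $A$. The case $\delta=0$ is *pure* DP.

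Call a density $f$ *$\epsilon$-smooth* if $f(z+t)\le e^{\epsilon|t|}f(z)$ for all $z,t$. Adding $\epsilon$-smooth noise to a sum of inputs is $(\epsilon,0)$-DP. Smoothness is preserved when further independent noise is added.

### B. Multi-Tier Network System Model

**System architecture.** The network is a rooted tree with the cloud $o$ at layer $0$ and $n$ devices at layer $L$. Layer $l$ has $N_l$ nodes. Every node has an *uplink* to its parent, and the uplink of the cloud carries the published output $Y$.

A *protocol* is a finite sequence of possibly real-valued messages, sent in either direction along the edges of the tree. Each message is a measurable function of its sender's input, coins and earlier observations. Coins of different nodes are independent. Public randomness can be sent down from the cloud, but there are no pre-shared secret keys. We write $T_v$ for the transcript of the uplink of $v$, so that $T_o=Y$.

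**Threat model.** Nodes follow the protocol and are computationally unbounded. Each node has a budget $\epsilon_v\in(0,1]\cup\{\infty\}$, which limits what may leave its subtree. Put $b_v=1/\epsilon_v$.

**Definition 2.** A protocol is *multi-tier DP* if, for every $v$ with $\epsilon_v<\infty$, the transcript $T_v$ is $(\epsilon_v,\delta)$-DP with respect to the devices in the subtree of $v$.

The trust model of [1] is the case in which links entering insecure nodes have budget $\epsilon$ and links entering secure nodes have budget $\infty$.

### C. Aggregation Task

Device $j$ holds $x_j\in\mathcal X$, and $S_v$ is the sum of the inputs in the subtree of $v$. We study one aggregation, through the quantity
$$\mathrm{OPT}_{\mathcal X}=\inf_{\text{multi-tier DP protocols}}\ \sup_{x\in\mathcal X^n}\mathbb E\,(Y-S_o)^2 .$$
Clearly $\mathrm{OPT}_{\{0,1\}}\le \mathrm{OPT}_{\mathbb Z}\le\mathrm{OPT}_{\mathbb R}$. Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

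## III. Proposed Methodology

### A. Aggregation Procedure

Device $j$ is assigned a variance $w_j\ge0$. Let $w_v$ be the total of these variances in the subtree of $v$.

> **Algorithm 1: Shared Gaussian noise with rare jumps**
>
> **Input:** variances $w_j$, a set $\mathcal J$ of nodes, and scales $\beta_v>0$ such that $G_v:=w_v/\beta_v^2\ge 8$ for $v\in\mathcal J$.
>
> From the leaves to the root, each node $v$ does the following with fresh randomness.
>
> 1. A device sets $y_v=x_v+\mathcal N(0,w_v)$. Any other node sets $y_v$ to the sum of its children's messages.
> 2. If $v\in\mathcal J$, it adds $\beta_vG_vK_v$ to $y_v$. Here $K_v$ is an integer with $\Pr[K_v=i]\propto(e^{-G_v/2}/G_v)^{|i|}$.
> 3. It sends $y_v$ on its uplink.

### B. DP Mechanism

The log-density of $\mathcal N(0,G)$ has slope at most $1$ on $[-G,G]$. The jump only has to repair the tails outside this interval, so it can be very rare.

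**Lemma 1.** *Let $G\ge8$ and $\Pr[K=i]\propto(e^{-G/2}/G)^{|i|}$ for $i\in\mathbb Z$. The independent sum $\mathcal N(0,G)+GK$ has a $1$-smooth density, and $\mathbb E(GK)^2\le 2.01\,Ge^{-G/2}$.*

**Proposition 1.** *Suppose that the subtree of every $v$ with $b_v>0$ contains some $u\in\mathcal J$ with $\beta_u\ge b_v$. Then Algorithm 1 is multi-tier DP with $\delta=0$. It is unbiased, and*
$$\mathbb E(Y-S_o)^2\le w_o+2.01\sum_{v\in\mathcal J}\beta_v^2\,G_ve^{-G_v/2}.\tag{1}$$

Both statements are proved in Appendix D.

## IV. Error Analysis

### A. Analysis Quantities

An *antichain* is a set of nodes none of which is an ancestor of another. Every layer is an antichain. Define
$$V^*=\max_{A\text{ an antichain}}\ \sum_{v\in A}b_v^2 .$$
Laplace noise enforces the budgets on any one antichain with error at most $2V^*$. We therefore call $\mathrm{OPT}/V^*$ the *price of depth*.

Let $B_v$ be $b_v$ rounded up to a power of two, with $B_v=0$ if $b_v=0$. Call $v$ *essential* if $B_v>0$ and $B_v>B_u$ for every proper descendant $u$. Working up from the leaves, let $W_v$ be the sum of $F_u$ over the children $u$ of $v$, which is zero at a leaf, and set
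$$F_v=\begin{cases}W_v+B_v^2\,e^{-W_v/B_v^2},& v\text{ essential},\\ W_v,&\text{otherwise.}\end{cases}\tag{2}$$

### B. General Behavior of the Optimal Error

**Theorem 1 (Cost of depth).**

*(a) For every tree of depth $L\ge2$, all budgets, and $\delta=0$,*
$$\mathrm{OPT}_{\mathbb R}\le(2\ln L+2\ln\ln L+C)\,V^* .$$

*(b) Fix $\epsilon\in(0,1]$. On the complete $s$-ary tree with $s\ge2$, give the budget $\epsilon/\sqrt k$ to each node whose subtree has $k$ devices, so that $V^*=n/\epsilon^2$. For all $L\ge L_0(\epsilon)$ and $0\le\delta\le1/n$,*
$$\mathrm{OPT}_{\{0,1\}}\ge\big(2\ln L+2\ln\ln\min\{s,L\}-C\big)\,V^* .$$

**Corollary 1.** *In the setting of part (b) with $s$ fixed, the optimal root mean squared error is $(1+o(1))\sqrt{2n\ln\ln n}/\epsilon$. Under pure DP, the supremum of the price of depth over all networks of depth $L$ is $2\ln L+2\ln\ln L+O(1)$.*

The first claim follows from $L=\log_sn$, and the second from taking $s=L$.

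This cost does not appear under concentrated DP. The allocation of Sec. V-A with $G=1$ and no jumps has error $V^*$, and it gives every uplink Gaussian noise of variance at least $b_v^2$. The cost comes from the tail guarantee that a small $\delta$ demands.

**Theorem 2 (Every network).** *For every tree, all budgets, and $\delta=0$,*
$$c\,F_o\le \mathrm{OPT}_{\mathbb Z}\le\mathrm{OPT}_{\mathbb R}\le 9F_o .$$

In (2), an essential node pays its stand-alone cost $B_v^2$, discounted exponentially by the noise it inherits. For regular networks this has a closed form.

**Corollary 2.** *Suppose that all nodes of layer $l$ have the same number of children and the same budget $\epsilon_l$. Sort the values $N_l/\epsilon_l^2$ of the essential layers as $V^{(1)}\ge V^{(2)}\ge\cdots$. For $\delta=0$,*
$$\mathrm{OPT}_{\mathbb R}=\Theta\Big(\max_i V^{(i)}\ln(i+1)\Big).$$

**Recovering binary trust.** In the model of [1], the essential nodes are the devices and secure servers whose parent is insecure. If there are $r$ of them, Theorem 2 gives error $\Theta(r/\epsilon^2)$. These are exactly the points where M²FDP injects noise, so that placement is optimal up to a constant for one pure-DP aggregation.

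### C. Proof Sketch and Key Intermediate Results

The iterated logarithm has a simple intuitive source. Gaussian noise of variance $Gb_v^2$ violates the budget of $v$ when it exceeds $\sqrt G$ standard deviations. A path to the root carries $L$ nested partial sums of noise, and the largest is typically $\sqrt{2\ln L}$ standard deviations from zero. The difficulty is to show that interaction and nonlinear processing cannot do better.

We draw the inputs at random and follow the posterior law of $S_v$ given $T_v$. Privacy makes this law smooth. Given the transcripts several layers lower, $S_v$ is a sum of many independent terms, so it contains a nearly Gaussian component. The next lemma supplies a test function showing that a smooth law with a Gaussian component of variance $g$ needs additional variance of order $(1+g)e^{-g/2}$.

Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that vanishes outside $[-\frac14,\frac14]$ and equals $1$ on $[-\frac3{16},\frac3{16}]$.

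**Lemma 2.** *There are absolute constants $c_1,c_2\in(0,\frac12]$ such that the following holds for all large $L$, all $g\in[0,3\ln L]$ and all $h\in[1,2]$. Put*
$$\ell(z)=2L^2\big(1-e^{-z^2/(2L^2)}\big),\qquad \chi(z)=e^h\psi(z-g-h)-\psi(z-g),$$
$$\lambda=c_1(1+g)^{5/2},\qquad H=\ell-\lambda\chi,\qquad \eta(g)=c_2(1+g)e^{-g/2}.$$
*If $\Gamma\sim\mathcal N(0,g)$, then $\mathbb E H(r+\Gamma)\ge g+2\eta(g)$ for every $r\in\mathbb R$.*

Higher in the tree, this additional variance becomes Gaussian in turn. Iterating $g\mapsto g+\eta(g)$ proves Theorem 1(b).

An irregular tree need not have a central limit effect. For Theorem 2 we instead write the error as a martingale indexed by the tree. The next lemma shows that exponential tails force its quadratic variation to fluctuate.

**Lemma 3.** *Let $Z$ and $q\ge0$ be real random variables. Suppose that $\mathbb E e^{tZ-t^2q/2}\le1$ for all real $t$, and that $\Pr[|Z|\ge t]\ge e^{-3(t+1)}$ for all $t>0$. Put $a=-\ln\mathbb Ee^{-q}$ and $a'=-\frac14\ln\mathbb Ee^{-4q}$. Then $a-a'\ge c_3e^{-24a}$ for an absolute constant $c_3>0$.*

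## V. Noise Allocation Algorithm

We give two linear-time choices of parameters for Algorithm 1. They prove the upper bounds in Theorems 1 and 2.

### A. Part I: Allocation for Theorem 1(a)

Compute $V_v=\max\{b_v^2,\sum_uV_u\}$ from the leaves up, where $u$ ranges over the children of $v$. Then $V_o=V^*$.

Fix $G\ge8$ and set $w_o=GV^*$. Going down, split $w_v$ among the children in proportion to their values $V_u$, or arbitrarily if these are all zero. By induction, $w_v\ge GV_v\ge Gb_v^2$.

Take $\mathcal J=\{v:b_v>0\}$ and $\beta_v=b_v$, so that $G_v\ge G$. Each layer is an antichain, so $\sum_vb_v^2\le(L+1)V^*$. Since $xe^{-x/2}$ decreases for $x\ge2$, (1) gives
$$\mathbb E(Y-S_o)^2\le\big(G+2.01(L+1)Ge^{-G/2}\big)V^*.\tag{3}$$
With $G=\max\{8,\,2\ln L+2\ln\ln L\}$, the second summand is $O(1)$. ∎

### B. Part II: Allocation for Theorem 2

Let $\mathcal J$ be the set of essential nodes, with $\beta_v=B_v$. If $b_v>0$, then a deepest maximizer of $B_u$ in the subtree of $v$ is essential. Hence the hypothesis of Proposition 1 holds.

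For each essential $v$, let $d_v=F_v-W_v$ and add $8d_v$ to the variance of one device in its subtree. Then $w_o=8F_o$ and $w_v\ge8F_v$. Writing $t=W_v/B_v^2$, we get $G_v\ge8(t+e^{-t})\ge\max\{8,8t\}$.

For $x\ge8$ we have $2.01\,xe^{-x/2}\le e^{-x/8}$. So the jump at $v$ contributes at most $B_v^2e^{-t}=d_v$ to (1). Since $\sum_vd_v=F_o$, the error is at most $9F_o$. ∎

## VI. Numerical Evaluation

Table I evaluates the error formulas for the networks of Theorem 1(b). No simulation is involved. The Gaussian column uses the classical calibration $2\ln(1.25/\delta)$ [3] at $\delta=10^{-5}$, which finer accounting can reduce somewhat. The other two columns give pure DP.

**Table I.** Mean squared error in units of $n/\epsilon^2$, rounded up.

| $L$ | Laplace at every tier | Gaussian | Algorithm 1, by (3) |
|---|---|---|---|
| 2 | 6 | 23.5 | 8.9 ($G=8$) |
| 4 | 10 | 23.5 | 9.5 ($G=8$) |
| 10 | 22 | 23.5 | 11.3 ($G=9$) |
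| 20 | 42 | 23.5 | 12.9 ($G=10$) |

Independent Laplace noise is better in the shallowest networks. Algorithm 1 overtakes it at $L=4$.

## VII. Conclusion and Future Work

With graded trust, almost all noise can be shared between tiers. Each tier must still add an exponentially small amount, and these additions accumulate to a factor logarithmic in the depth. No interactive protocol avoids this cost.

Three things are left open. For fixed branching, the bounds of Theorem 1 differ in the second-order term $2\ln\ln L$. The lower-bound constant in Theorem 2 is small and has not been optimized. Finally, our results concern one aggregation, and we make no optimality claim for a full training run.

## Appendix

### A. Preliminaries and Outline

Both lower bounds give the leaves independent integer inputs, with probabilities proportional to $e^{-\kappa|x-x_0|}$ for some $\kappa>0$ and integer $x_0$. Let $I_v$ collect the inputs and coins in the subtree of $v$. Everything that happens in this subtree is a function of $(I_v,T_v)$.

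**Fact 1.** *Let $\mathcal U$ be an antichain of proper descendants of $v$. Given $T_v$ and $(T_u)_{u\in\mathcal U}$, the variables $I_u$, $u\in\mathcal U$, are independent, and each has its conditional law given $T_u$ alone.*

*Proof.* Let $\bar I_u$ collect the inputs and coins outside the subtree of $u$. It is independent of $I_u$. Each message on the uplink of $u$ is a function of the earlier messages on that link and of one of $I_u,\bar I_u$. Conditioning on such a message preserves conditional independence, so $I_u$ and $\bar I_u$ are independent given $T_u$. Finally, $T_v$ and the pairs $(I_{u'},T_{u'})$ for $u'\in\mathcal U\setminus\{u\}$ are functions of $(\bar I_u,T_u)$. ∎

**Fact 2.** *If $\epsilon_v<\infty$, then for every measurable $\varphi$ with values in $[0,1]$, every integer $d\ge1$, and either sign,*
$$\mathbb E\varphi(S_v,T_v)\le e^{d(\epsilon_v+\kappa)}\big(\mathbb E\varphi(S_v\pm d,T_v)+d\delta\big).$$

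*Proof.* Fix a leaf $j$ in the subtree of $v$, and pair each input $x$ with $x'=x\mp e_j$. Privacy gives
$$\mathbb E_x\varphi(S_v(x),T_v)\le e^{\epsilon_v}\mathbb E_{x'}\varphi(S_v(x')\pm1,T_v)+\delta .$$
The prior probability of $x$ is at most $e^\kappa$ times that of $x'$. Average over $x$, and repeat $d$ times. ∎

Appendix B proves the lower bounds, Appendix C proves Lemmas 2 and 3, and Appendix D proves privacy.

### B. Proofs of Theorem 1, Theorem 2 and Corollary 2

#### Proof of Theorem 1(b)

All estimates are for large $L$ and are uniform in $s$. Layer $l$ has budget $\epsilon_l=\epsilon s^{-(L-l)/2}$.

**Step 1: the prior.** Put $l_0=\lfloor L/4\rfloor$, $m=s^{L-l_0}\ge n^{3/4}$ and $\kappa=\epsilon/(L\sqrt n)$. Treat the subtree of each node $u$ of layer $l_0$ as a single leaf, with an integer input $X_u$ drawn as in Appendix A with $x_0=\lfloor m/2\rfloor$. Clip $X_u$ to $[0,m]$. Give the bit $1$ to that many devices of the subtree, in a fixed order, and $0$ to the others. A unit change of $X_u$ alters at most one bit, so Facts 1 and 2 apply in layers $0,\dots,l_0$.

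In this proof $S_v$ denotes the sum of the unclipped $X_u$. We have $\kappa m\ge\epsilon n^{1/4}/L$ and $L\le\log_2n$. Hence the $L^2$ distance between $S_o$ and the true bit count is at most
$$Cn\kappa^{-1}e^{-\kappa m/5}\le1.\tag{4}$$

**Step 2: normalization.** For $l\le l_0$ let $\alpha_l=(1+1/L)\epsilon_l$, so that $\epsilon_l+\kappa\le\alpha_l\le1$. For $v$ in layer $l$, put $Z_v=\alpha_lS_v$ and $h=\alpha_l\lceil1/\alpha_l\rceil\in[1,2]$. Define
$$\gamma_v=\sum_z\big(\Pr[Z_v=z\mid T_v]-e^h\Pr[Z_v-h=z\mid T_v]\big)_+ .$$
Apply Fact 2 with $d=\lceil1/\alpha_l\rceil\le2\sqrt n/\epsilon$ to the indicator that the summand is positive. This gives $\mathbb E\gamma_v\le\delta':=15/(\epsilon\sqrt n)$. By the definition of $\gamma_v$, every $\varphi$ with values in $[0,1]$, possibly depending on $T_v$, satisfies
$$\mathbb E[\varphi(Z_v)\mid T_v]\le e^h\,\mathbb E[\varphi(Z_v-h)\mid T_v]+\gamma_v.\tag{5}$$

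Variance carried by remote outliers need not become Gaussian, so we track a localized variance. Let $\tau=L^4$ and $O_v=Z_v+\tau U_v$, where the $U_v$ are fresh uniform variables on $[0,1]$. Set
$$q_v=\mathbb E\big[\operatorname{Var}(Z_v\mid T_v,O_v)\,\big|\,T_v\big].$$
Finally, let $k=\lceil12\ln L/\ln s\rceil$ and $N=s^k\ge L^{12}$.

**Claim.** *Let $v$ lie in layer $l\le l_0-k$, and let $g\in[0,3\ln L]$. If $\mathbb E(g-q_u)_+\le\Delta$ for each of its $N$ descendants $u$ in layer $l+k$, then*
$$\mathbb E\big(g+\eta(g)-q_v\big)_+\le L(\Delta+\delta').$$

Steps 3 and 4 prove the claim. Write $\mathbb E'$ for expectation given $T_v$, and take $\ell,\chi,\lambda,H$ from Lemma 2. Note that $\ell(z)\le z^2$ and $\|H\|_\infty\le3L^2$. Also, $\lambda$, $\|H''\|_\infty$ and $\|H'''\|_\infty$ are all $O((\ln L)^{5/2})$.

**Step 3: a Gaussian component.** We have $Z_v=N^{-1/2}\sum_uZ_u$. For each $u$, toss a fresh coin with heads probability $\min\{1,g/q_u\}$, taken to be $1$ if $q_u=0$. Reveal $O_u$ on heads and $Z_u$ on tails. Let $\mathcal A$ be the $\sigma$-field generated by $T_v$, the $T_u$, the coins and the revealed values.

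By Fact 1, the $Z_u$ are independent given $\mathcal A$. Each is then confined to an interval of length $\tau$, so its conditional variance $\sigma_u^2$ is at most $\tau^2$. Given only $T_v$ and the $T_u$, the variables $\sigma_u^2$ are independent with means $\min\{q_u,g\}$. Put
$$R=\mathbb E[Z_v\mid\mathcal A],\qquad \sigma^2=\frac1N\sum_u\sigma_u^2,\qquad D=\frac1N\sum_u(g-q_u)_+ .$$
Given these transcripts, $\sigma^2$ has mean $g-D$ and variance at most $\tau^2g/N$. Therefore
$$\mathbb E'\sigma^2\le g,\qquad \mathbb E'|Z_v-R|\le\sqrt g,\qquad \mathbb E'|\sigma^2-g|\le\mathbb E'D+\tau\sqrt{g/N}.\tag{6}$$

Given $\mathcal A$, the variable $Z_v-R$ is a sum of independent centered terms. They are bounded by $\tau/\sqrt N$ and have total variance $\sigma^2$. Following Lindeberg, replace them one at a time by Gaussians of the same variance. By a third-order Taylor expansion, this changes the expectation of any translate of $H$ by at most $C\|H'''\|_\infty\sigma^2\tau/\sqrt N$. Changing the Gaussian variance from $\sigma^2$ to $g$ costs at most $\frac12\|H''\|_\infty|\sigma^2-g|$. Lemma 2 now gives, for every real $r$,
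$$\mathbb E[H(r+Z_v-R)\mid\mathcal A]\ge g+2\eta(g)-\tfrac12\|H''\|_\infty|\sigma^2-g|-C\|H'''\|_\infty\frac{\sigma^2\tau}{\sqrt N}.\tag{7}$$

**Step 4: the gain.** Fix $T_v$. Let $\mu(y)$ be a version of $\mathbb E[Z_v\mid T_v,O_v=y]$ defined for all real $y$. Since $z^2\ge\ell(z)=H(z)+\lambda\chi(z)$,
$$q_v\ge\mathbb E'H\big(Z_v-\mu(O_v)\big)+\lambda\,\mathbb E'\chi\big(Z_v-\mu(O_v)\big).\tag{8}$$
To bound both terms, we use that the laws of $z+\tau U_v$ and $z'+\tau U_v$ are within $|z-z'|/\tau$ in total variation.

In the first term of (8), replace $O_v$ by $R+\tau U_v$. By (6), this costs at most $6L^2\sqrt g/\tau$. Then condition on $(\mathcal A,U_v)$ and apply (7) with $r=R-\mu(R+\tau U_v)$. Using (6) and $\tau/\sqrt N\le L^{-2}$, the first term is at least
$$g+2\eta(g)-L\,\mathbb E'D-O\big((\ln L)^{4}/L^2\big).$$

For the second term, apply (5) to $\varphi(z)=\mathbb E_{U_v}\psi\big(z-\mu(z+\tau U_v)-g\big)$. The total variation bound gives
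$$\varphi(z-h)\le\mathbb E_{U_v}\psi\big(z-\mu(z+\tau U_v)-g-h\big)+h/\tau .$$
Hence $\mathbb E'\chi(Z_v-\mu(O_v))\ge-\gamma_v-15/\tau$.

Since $\eta(g)\ge c_2L^{-3/2}$, the deterministic errors total at most $\eta(g)$. Thus
$$q_v\ge g+\eta(g)-L(\mathbb E'D+\gamma_v).$$
Taking the expected shortfall proves the claim.

**Step 5: iteration.** Let $J=\lfloor l_0/k\rfloor$, $g_0=0$ and $g_{i+1}=g_i+\eta(g_i)$. We have $\eta\le1$ and $|(\ln\eta)'|\le\frac12$. So each step increases $\int_0^gdx/\eta(x)$ by an amount between $e^{-1/2}$ and $e^{1/2}$. This integral is $\Theta(e^{g/2}/g)$ for $g\ge1$, and therefore
$$g_J=2\ln J+2\ln\ln J+O(1).$$
In particular, every $g_i$ with $i\le J$ is at most $3\ln L$. Moreover $J=\Theta(L\ln\min\{s,L\}/\ln L)$, so
$$g_J=2\ln L+2\ln\ln\min\{s,L\}+O(1).$$

Apply the claim $J$ times, starting at layer $Jk$ with $g=\Delta=0$. This gives $\mathbb E(g_J-q_o)_+\le2L^J\delta'$. Since $L^{12J}\le s^{kJ}\le n^{1/4}$, the right side is $o(1)$. As $Y=T_o$,
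$$\alpha_0^2\,\mathbb E(Y-S_o)^2\ge\mathbb E\operatorname{Var}(Z_o\mid T_o)\ge\mathbb Eq_o\ge g_J-o(1).$$
Finally, $\alpha_0^2=(1+1/L)^2\epsilon^2/n$. Together with (4), this shows that the average squared error for the true bit count is at least $(g_J-o(1))\,n/\epsilon^2$. ∎

#### Proof of the lower bound in Theorem 2

Assume that some budget is finite, since otherwise $F_o=0$. Use the prior of Appendix A with $\kappa=1/\max_vB_v$.

**Step 1: a martingale on the tree.** Let $m_v=\mathbb E[S_v\mid T_v]$. In Steps 1 and 2, $u$ ranges over the children of $v$. Put $D_v=\sum_um_u-m_v$ at an internal node, and $D_v=S_v-m_v$ at a leaf. Then
$$S_v-m_v=D_v+\sum_u(S_u-m_u).$$
By Fact 1, the terms $S_u-m_u$ are independent and centered given $T_v$ and the $T_u$. It follows that $\mathbb E[D_v\mid T_v]=0$. Define
$$Q_v=D_v^2+\mathbb E[D_v^2\mid T_v]+\sum_uQ_u .$$
By orthogonality and induction, $\mathbb EQ_v=2\,\mathbb E(S_v-m_v)^2$.

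As in [17], we use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$. It gives
$$\mathbb E\big[e^{tD_v-t^2D_v^2/2}\,\big|\,T_v\big]\le e^{t^2\mathbb E[D_v^2\mid T_v]/2}.$$
Induction with Fact 1 then yields
$$\mathbb E\big[e^{t(S_v-m_v)-t^2Q_v/2}\,\big|\,T_v\big]\le1.\tag{9}$$
Almost surely this holds for all rational $t$, and hence for all real $t$ by Fatou's lemma.

**Step 2: a potential.** For $\theta>0$ let
$$\Phi_v(\theta)=\operatorname*{ess\,inf}\Big(-\tfrac1\theta\ln\mathbb E\big[e^{-\theta Q_v}\,\big|\,T_v\big]\Big)\ge0.$$
It has three properties.

- It is non-increasing in $\theta$, by the monotonicity of $L^p$ norms.
- It satisfies $\Phi_v(\theta)\ge\sum_u\Phi_u(\theta)$, by Fact 1 and $Q_v\ge\sum_uQ_u$.
- It satisfies $\Phi_o(\theta)\le\mathbb EQ_o\le2\,\mathbb E(Y-S_o)^2$, by Jensen's inequality.

**Step 3: the gain at an essential node.** For essential $v$, write $B=B_v$ and $\phi_v=\Phi_v(B^{-2})$. Let $A_v$ be the sum of $\phi_u$ over the highest essential proper descendants $u$ of $v$. Each of these has $B_u\le B/2$, so the first two properties give $\Phi_v(4B^{-2})\ge A_v$.

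Condition on $T_v$, and set $Z=(S_v-m_v)/B$ and $q=Q_v/B^2$. We have $\epsilon_v+\kappa\le3/B$. By Fact 2 with $\delta=0$, the posterior probabilities of consecutive values of $S_v$ differ by a factor of at most $e^{3/B}$. Shift each of the events $\{Z\ge0\}$ and $\{Z\le0\}$ outward by $\lceil tB\rceil\le(t+1)B$ units of $S_v$. This shows that $\Pr[|Z|\ge t\mid T_v]\ge e^{-3(t+1)}$ for $t>0$.

Together with (9), this verifies the hypotheses of Lemma 3. In its notation, almost surely
$$B^2a-c_3B^2e^{-24a}\ge B^2a'\ge\Phi_v(4B^{-2})\ge A_v .$$
The left side is continuous and increasing in $a$. Passing to the essential infimum gives
$$\phi_v-A_v\ge c_3B^2e^{-24\phi_v/B^2}.\tag{10}$$

**Step 4: comparison with (2).** Let $C_0=\max\{24,e/c_3\}$. We claim that
$$C_0(\phi_v-A_v)\ge B^2e^{-C_0A_v/B^2}.$$
This is immediate if $\phi_v-A_v\ge B^2/24$. Otherwise $e^{-24\phi_v/B^2}\ge e^{-1}e^{-24A_v/B^2}$, and it follows from (10).

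We now show by induction that $F_v\le C_0\phi_v$ for every essential $v$. The induction hypothesis gives $W_v\le C_0A_v$. The map $W\mapsto W+B^2e^{-W/B^2}$ is increasing on $[0,\infty)$, so
$$F_v\le C_0A_v+B^2e^{-C_0A_v/B^2}\le C_0\phi_v .$$
Sum this over the highest essential nodes of the tree. Step 2 gives
$$F_o\le C_0\Phi_o(\kappa^2)\le2C_0\,\mathbb E(Y-S_o)^2 .\qquad\blacksquare$$

#### Proof of Corollary 2

Replacing $1/\epsilon_l$ by its rounded value changes each $V^{(i)}$ by a factor of at most $4$, so assume the values are rounded. Sum (2) over a layer. An essential layer of value $V$ updates the running total by $W\mapsto W+Ve^{-W/V}$, starting from $W=0$ and ending at $F_o$. Let $M=\max_iV^{(i)}\ln(i+1)$.

The increment is increasing in $V$. Hence each of the $i$ largest layers raises $e^{W/V^{(i)}}$ by at least $1$. This gives $F_o\ge M$.

A step that starts below $2M$ ends below $2M+V^{(1)}$. The steps that start at or above $2M$ add at most $\sum_iV^{(i)}(i+1)^{-2}\le V^{(1)}$ in total. Since $V^{(1)}\le M/\ln2$, we get $F_o\le5M$. Now apply Theorem 2. ∎

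### C. Proofs of Lemmas 2 and 3

#### Proof of Lemma 2

By continuity we may assume $g>0$. A Gaussian integral gives
$$\mathbb E\ell(r+\Gamma)=2L^2\Big(1-\frac{L}{\sqrt{L^2+g}}\,e^{-r^2/(2(L^2+g))}\Big),$$
which increases with $|r|$. Also $\ell(z)\ge z^2-z^4/(4L^2)$. Hence
$$\mathbb E\ell(r+\Gamma)\ge g+\min\{r^2,(1+g)^2\}-C(1+g)^4/L^2.\tag{11}$$

Let $p_g$ be the density of $\Gamma$, and put $\bar\chi(r)=\mathbb E\chi(r+\Gamma)$. Computing the ratio of two Gaussian densities gives
$$\bar\chi(r)=\int\psi(y)\,p_g(y+g-r)\Big[e^{h(r-y-h/2)/g}-1\Big]dy .$$
For $r\le\frac18$ and $|y|\le\frac14$, the bracket is at most $e^{-1/(8g)}-1\le-1/(1+8g)$. We consider four ranges of $r$.

- **$|r|\le\frac18$.** Here $\mathbb E\psi(r+\Gamma-g)\ge\Pr[|\Gamma-g|\le\frac1{16}]\ge c(1+g)^{-1/2}e^{-g/2}$. For the last inequality, use the interval $[g-\frac1{16},g]$ if $g\ge\frac1{16}$, and $[0,\frac1{16}]$ otherwise. Thus $-\lambda\bar\chi(r)\ge c\,c_1(1+g)e^{-g/2}$.
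- **$r<-\frac18$.** Here $\bar\chi(r)\le0$, and the minimum in (11) is at least $\frac1{64}$.
- **$\frac18<r\le\frac{1+g}2$.** Here $\bar\chi(r)\le e^2\Pr[\Gamma\ge g/2]\le e^{2-g/8}$. If $c_1$ is small enough, then $\lambda\bar\chi(r)\le\frac1{128}$. The minimum in (11) is again at least $\frac1{64}$.
- **$r>\frac{1+g}2$.** Here $\bar\chi(r)\le e^2\min\{1,\|p_g\|_\infty\}\le C(1+g)^{-1/2}$. If $c_1$ is small enough, then $\lambda\bar\chi(r)\le(1+g)^2/8$. The minimum in (11) is at least $(1+g)^2/4$.

Fix such a $c_1$. The function $(1+g)e^{-g/2}$ is bounded, so in all four ranges
$$\mathbb EH(r+\Gamma)\ge g+c(1+g)e^{-g/2}-C(1+g)^4/L^2 .$$
Since $e^{-g/2}\ge L^{-3/2}$ and $g\le3\ln L$, the last term is at most half of the preceding one for large $L$. ∎

#### Proof of Lemma 3

Let $W=a+1\ge1$ and $P=\Pr[q>W]$. The exponential moment bound at $t=\pm8$ and Markov's inequality give $\Pr[|Z|\ge8W,\ q\le W]\le2e^{-32W}$. Therefore
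$$P\ge e^{-24W-3}-2e^{-32W}\ge\tfrac12e^{-24W-3}.$$

The variable $X=e^{-q}$ has mean $e^{-a}$, and it is below half of its mean when $q>W$. So $\operatorname{Var}X\ge Pe^{-2a}/4$, and
$$e^{-a'}=\|X\|_4\ge\|X\|_2\ge e^{-a}\sqrt{1+P/4}.$$
Thus $a-a'\ge\frac12\ln(1+P/4)\ge P/10$. The lemma holds with $c_3=e^{-27}/20$. ∎

### D. Privacy Analysis for Algorithm 1

#### Proof of Lemma 1

Put $p=e^{-G/2}/G\le e^{-4}/8$. Then $\mathbb E(GK)^2=2pG^2/(1-p)^2\le2.01\,Ge^{-G/2}$.

The density $f$ of the sum is even, so $|f'|\le f$ follows once we show that $f+f'\ge0$ everywhere. Fix $z$. Put $y_j=z-jG$ and $a_j=p^{|j|}e^{-y_j^2/(2G)}$. Up to a positive factor, $f(z)+f'(z)$ equals
$$\sum_{j\in\mathbb Z}(G-y_j)\,a_j .\tag{12}$$
Consecutive weights satisfy
$$a_{j+1}/a_j\ge p\,e^{y_j-G/2}=e^{y_j-G}/G .\tag{13}$$
Choose $i$ such that $y:=y_i\in(0,G]$, and rescale the weights so that $a_i=1$.

The terms of (12) with $j\ge i$ are nonnegative. By (13), those with $j=i$ and $j=i+1$ sum to at least
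$$(G-y)+e^{-(G-y)}\ge\max\{1,\,G-y\}.$$

For $r\ge1$, (13) gives $a_{i-r}\le Ge^{-y}(Ge^{-G})^{r-1}$. The coefficient of $a_{i-r}$ in (12) is $-(y+(r-1)G)$. So for $G\ge8$, the negative terms have total size at most
$$Ge^{-y}\Big(y+\sum_{r\ge2}rG\,(Ge^{-G})^{r-1}\Big)\le Ge^{-y}(y+0.1).$$
If $y\le G/2$, this is at most $Ge^{-0.9}<G/2\le G-y$. If $y\ge G/2$, it is at most $G(G/2+0.1)e^{-G/2}<1$. In both cases (12) is nonnegative. Hence $|(\ln f)'|\le1$, and $f$ is $1$-smooth. ∎

#### Proof of Proposition 1

The transcript $T_v$ is the single number $y_v$. It equals $S_v$ plus all the noise injected in the subtree of $v$. Take $u\in\mathcal J$ in this subtree with $\beta_u\ge b_v$.

The Gaussian noise in the subtree of $u$, together with the jump of $u$, is distributed as $\beta_u(\mathcal N(0,G_u)+G_uK_u)$. By Lemma 1 its density is $(1/\beta_u)$-smooth, and hence $\epsilon_v$-smooth. The remaining noise in $y_v$ is independent of it. So $y_v$ is $(\epsilon_v,0)$-DP for every device in the subtree of $v$.

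Nodes outside this subtree depend on its inputs only through $y_v$. The guarantee therefore holds even if all of them collude. Finally, all noise terms are independent and centered, which gives unbiasedness and (1). ∎
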